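\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\title{Sharp Limits on Table Size for Minimum Divergence Estimation\\
of Polychoric Correlation in Complex Surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum divergence estimators of the polychoric correlation are known to be asymptotically normal under complex survey designs when the table is fixed and all cells have positive probability. We remove both restrictions. When sparse cells carry vanishing total mass, we give a necessary and sufficient condition for the usual linear expansion. With $K$ categories per item and arbitrary thresholds, $K^2\log n=o(\sqrt n)$ suffices at the model. This condition cannot be weakened for any divergence in a class containing Hellinger distance (HD), the negative exponential disparity (NED) and the E-estimator's loss. For equiprobable categories and noninformative weights we find the exact leading bias and the critical value of $K$. The latter is $n^{1/4}$ for HD. For NED, apart from degenerate cases, it is $n^{3/8}$ if $0<|\rho|<1/2$ and $n^{1/2}(n\log n)^{-|\rho|/4}$ if $|\rho|>1/2$. Finally, a fixed rule for merging categories gives a robust estimator with the likelihood expansion of the full table, with no restriction on $K$.
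\end{abstract}

\noindent\textit{Keywords}: polychoric correlation, Hellinger distance, negative exponential disparity, sparse tables, survey weights, phase transition.

\section{Introduction}

Surveys often record income, age or body mass in brackets. The polychoric correlation measures the association between two such items through a latent Gaussian pair \citep{Olsson}. Since a few misreported answers can distort the maximum likelihood estimate, robust criteria that downweight surprising cells are attractive. A table with $K$ brackets per item has $K^2$ cells, however, and many of them may have small expected counts. A robust criterion then reacts to sampling noise as well as to contamination.

\citet{WKV} recently studied minimum Hellinger distance (HD) and negative exponential disparity (NED) estimators based on survey-weighted cell frequencies. Their main result, Theorem~2, is a normal limit with a sandwich covariance. It concerns a fixed table with positive cell probabilities, so every expected count is of order $n$, and it assumes identifiability and a nonsingular Hessian. The theory of the E-estimator \citep{WMA} also fixes the table.

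The efficiency of minimum divergence estimators in a fixed model goes back to \citet{Beran}, \citet{Simpson} and \citet{Lindsay}, and the harm done by empty cells is well known \citep{BasuBasu}. \citet{Menendez} and \citet{Morales} give sufficient conditions for efficient estimation from quantized i.i.d.\ observations, the latter with partitions of the line that grow with $n$. \citet{Humphrey} argue by an approximate expansion that chi-square fitting needs far fewer than $\sqrt n$ bins. For kernel-based HD estimators, the corresponding bias term appears in \citet{TamuraBoos}, and \citet{KV} impose the corresponding bandwidth condition under survey sampling. This work suggests the rule $K^2\ll\sqrt n$. We show when that rule is exact, when it is insufficient, and when it is conservative by a power of $n$.

The paper makes three contributions. First, we prove an expansion for general sequences of tables, with or without misspecification (Theorem~\ref{thm:main}). It yields the best condition on $K$ that is valid for all thresholds (Theorem~\ref{thm:worst}). At the model, identifiability and nonsingularity are proved rather than assumed. Second, for equiprobable categories we compute the leading bias of the estimated correlation (Theorem~\ref{thm:phase}). The critical size is $K=n^{1/2-\max(1/m,|\rho|)/4}$ up to explicit logarithms, where the integer $m$ measures how closely the divergence agrees with the likelihood. Third, we remove the restriction on $K$ by merging categories (Theorem~\ref{thm:merge}). This uses the slowly refining partitions of \citet{Morales}; the new points are uniformity over all two-way tables, the survey design and a contamination bound.

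\section{Methodology}

We keep the model and estimators of \citet{WKV} and let the table vary with the sample size.

\subsection{The polychoric model}

The population consists of $N$ i.i.d.\ pairs $(Z_k,X_k)$, where $Z_k\in\mathbb R^2$ is latent and $X_k$ is auxiliary. A sample $S$ of expected size $n$ has weights $w_k=1/\Pr(k\in S\mid X_1,\dots,X_N)$. Known thresholds divide each axis into at most $K$ intervals, and the plane into rectangular cells $c$. We observe the cell containing $Z_k$ for each $k\in S$. Put
\[
g_c=\Pr(Z\in c),\qquad v_k=\frac{w_k}{\sum_{j\in S}w_j},\qquad
\hat p_c=\sum_{k\in S}v_k\one\{Z_k\in c\}.
\]
Limits are taken as $n\to\infty$. The population, its law, the design and the thresholds may all depend on $n$.

The parameter $\psi=(\theta_1,\theta_2,\sigma_1,\sigma_2,\rho)$ ranges over $\Psi=\mathbb R^2\times(0,\infty)^2\times(-1,1)$. With $\phi_\psi$ the corresponding Gaussian density, the cell probabilities, scores and information are
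\[
\pi_c(\psi)=\int_c\phi_\psi,\qquad u_c(\psi)=\nabla\log\pi_c(\psi),\qquad
I_n(\psi)=\sum_c\pi_cu_cu_c^\top .
\]
We write $h^2(p,p')=\sum_c(\sqrt{p_c}-\sqrt{p'_c})^2$. Constants $C$ do not depend on $n$ or on the table.

\subsection{Minimum divergence estimation}

For a convex function $G$, let $\hat\psi$ be a measurable minimizer over $\Psi$ of $D(\hat p,\pi(\psi))$, where
\[
D(p,\pi)=\sum_c\pi_cG(p_c/\pi_c).
\]
The residual adjustment function of \citet{Lindsay} is $A(x)=xG'(x)-G(x)$, and
\[
U(\psi,p):=-\nabla_\psi D(p,\pi(\psi))=\sum_c\pi_cu_cA(p_c/\pi_c).
\]
Define the \emph{order} $m$ of the divergence as the largest integer with $A(1+\delta)=\delta+O(|\delta|^{2m-1})$ as $\delta\to0$. Set $m=\infty$ if this holds for every integer. After normalizations that do not change the minimizer, the main examples are as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Divergence & $A(x)$ & $m$\\
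\midrule
HD & $2(\sqrt x-1)$ & $1$\\
NED & $2-(1+x)e^{1-x}$ & $2$\\
E-loss, tuning constant $c_*>0$ & $\min(x-1,c_*)$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
The E-loss is that of \citet{WMA}, used here with known thresholds. The condition $m\ge2$ is Lindsay's condition for second-order efficiency.

\subsection{Merged variant}\label{sec:merge}

Let $J_n=\lceil n^{1/5}\rceil$, and divide the line into $J_n$ \emph{grid intervals} of equal standard normal probability. On each axis, keep only the smallest and the largest threshold in each grid interval. Let $\tilde\psi$ be the minimum divergence estimator for the resulting table. For a fixed table, $\tilde\psi=\hat\psi$ for all large $n$.

\subsection{Asymptotic theory}

In the following assumptions $c_0$ is a fixed constant.

\begin{assumption}[Design]\label{as:design}
Given $X_1,\dots,X_N$, the sample is independent of the $Z_k$. Moreover, $w_k\le c_0N/n$, and for every bounded $f\ge0$,
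\[
\Var\Big\{N^{-1}\sum_{k\in S}w_kf(X_k)\Big\}\le c_0\,\E f(X)^2/n .
\]
\end{assumption}

The variance inequality is an addition to the conditions of \citet{WKV}, whose weight bound we take to hold surely. It follows from the weight bound if joint inclusion probabilities do not exceed the products of the marginal ones, since the variance is then at most $N^{-2}\E\sum_{k\le N}w_kf(X_k)^2$. This covers Poisson, rejective and stratified simple random sampling.

\begin{assumption}[Divergence]\label{as:div}
The function $G$ is convex and continuous on $[0,\infty)$, $C^1$ on $(0,\infty)$, $C^2$ there except at finitely many points, and $C^\infty$ near $1$. It satisfies $G(1)=G'(1)=0$, $G''(1)=1$ and $A'(x)\le c_0x^{-1/2}$.
\end{assumption}

All three examples qualify. We set $A'=0$ at the exceptional points and $xA'(x)=0$ at $x=0$. Note that $A(0)=-G(0)<0$.

\begin{assumption}[Target]\label{as:target}
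One of the following holds.
\begin{itemize}
\item[(a)] \emph{Correct specification.} $Z\sim\phi_{\psi_0}$ for a fixed $\psi_0$, and each axis has two thresholds in $[-c_0,c_0]$ at least $1/c_0$ apart. Put $\psi_n=\psi_0$ and $H_n=I_n=I_n(\psi_0)$.
\item[(b)] \emph{General $g$.} $A$ is $C^2$ on $(0,\infty)$ with $|A''(x)|\le c_0x^{-3/2}$, as for HD and NED. The minimizers $\psi_n$ of $D(g,\pi(\cdot))$ stay in a compact subset of $\Psi$, and the Hessians $H_n$ at $\psi_n$ have eigenvalues at least $1/c_0$. For every $\delta>0$,
\begin{equation}\label{eq:sep}
\inf_n\inf_{|\psi-\psi_n|\ge\delta}\{D(g,\pi(\psi))-D(g,\pi(\psi_n))\}>0 .
\end{equation}
\end{itemize}
\end{assumption}

Unless another parameter is indicated, $\pi_c$ and $u_c$ are evaluated at $\psi_n$. Put $e_c=\min\{1,(ng_c)^{-1}\}$ if $g_c>0$, and $e_c=0$ otherwise.

\begin{assumption}[Sparse cells have vanishing mass]\label{as:sparse}
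$s_n:=\sum_c(g_c+\pi_c)e_c\to0$.
\end{assumption}

At the model this holds whenever $K^2=o(n)$, however small the individual cell probabilities are.

Let $\cD$ be the $\sigma$-field generated by $S,X_1,\dots,X_N$. Put $W=N^{-1}\sum_{k\in S}w_k$ and $\cE=\{W\ge1/2\}\in\cD$. On $\cE$ we have $v_k\le2c_0/n$. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Bounds uniform in the table]\label{lem:basic}
Under Assumptions~\ref{as:design} and~\ref{as:div}, the following hold.
\begin{itemize}
\item[(i)] For $\psi$ in a compact set, $j\le3$ and each fixed $k\ge1$, we have $\sum_c\pi_c|\nabla^j\pi_c/\pi_c|^k\le C$ and $\sum_c\pi_c|u_c|^2\one\{|u_c|>L\}\le Ce^{-L/C}$. For any numbers $y_c\ge0$,
\begin{equation}\label{eq:trunc}
\sum_c\pi_c|u_c|y_c\le C\log n\sum_c\pi_cy_c+n^{-1}\Big(\sum_c\pi_cy_c^2\Big)^{1/2}.
\end{equation}
The same bounds hold for the latent model, with integrals in place of sums.
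\item[(ii)] We have $h^2(p,\pi)/C\le D(p,\pi)\le Ch^2(p,\pi)$ and $|D(p,\pi)-D(p',\pi)|\le Ch(p,p')$. The function $A$ is Lipschitz in $\sqrt x$, and $|xA'(x)-1|\le C|\sqrt x-1|$. For $x_0=1$, and for all $x_0>0$ under Assumption~\ref{as:target}(b),
\begin{align}
|A'(x)-A'(x_0)|&\le C|x^{-1/2}-x_0^{-1/2}|,\label{eq:A1}\\
|A(x)-A(x_0)-A'(x_0)(x-x_0)|&\le C(\sqrt x-\sqrt{x_0})^2/\sqrt{x_0}.\label{eq:A2}
\end{align}
\item[(iii)] $\Pr(\cE)\to1$, and for bounded $f$ and every cell $c$,
\begin{align}
\E\Big[\one_\cE\Big|\sum_{k\in S}v_kf(Z_k,X_k)-\E f\Big|^2\Big]&\le C\,\E|f|^2/n,\label{eq:HT}\\
\E\big[\one_\cE(\sqrt{\hat p_c}-\sqrt{g_c})^2\big]&\le Cg_ce_c.\label{eq:cell}
\end{align}
\item[(iv)] Under Assumption~\ref{as:target}(a), the eigenvalues of $I_n$ are bounded away from zero and \eqref{eq:sep} holds.
\end{itemize}
\end{lemma}

Define the linear term and the \emph{sparsity bias} by
\[
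L_n=\sum_{c:\,g_c>0}u_cA'(g_c/\pi_c)(\hat p_c-g_c),\qquad
b_n=\one_\cE\,\E\{U(\psi_n,\hat p)-L_n\mid\cD\}.
\]
At the model, $L_n=\sum_cu_c\hat p_c$ is the weighted likelihood score.

\begin{theorem}[Asymptotic normality for varying tables]\label{thm:main}
Under Assumptions~\ref{as:design}--\ref{as:sparse}, $\hat\psi$ exists with probability tending to one, $\hat\psi-\psi_n\to0$ in probability, and
\begin{equation}\label{eq:master}
\hat\psi-\psi_n=H_n^{-1}(L_n+b_n)+o_p(n^{-1/2}+|b_n|).
\end{equation}
Consequently, the expansion
\begin{equation}\label{eq:LE}
\hat\psi-\psi_n=H_n^{-1}L_n+o_p(n^{-1/2})
\end{equation}
holds if and only if $\sqrt n\,b_n\to0$ in probability. In that case, if $H_n\to H$ and $\sqrt nL_n\Rightarrow N(0,B_d)$, then
\[
\sqrt n(\hat\psi-\psi_n)\Rightarrow N(0,H^{-1}B_dH^{-1}).
\]
\end{theorem}

\begin{proof}
We first linearize in $\psi$. We then show that the nonlinear part of $U$ concentrates around $b_n$, even when it is much larger than $n^{-1/2}$.

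By \eqref{eq:cell}, $h^2(\hat p,g)=O_p(s_n)$. Lemma~\ref{lem:basic}(ii) gives
$\sup_\psi|D(\hat p,\pi(\psi))-D(g,\pi(\psi))|=o_p(1)$. Existence and consistency follow from \eqref{eq:sep} and continuity.

With all terms evaluated at $\psi$ and $x_c=p_c/\pi_c(\psi)$, put
\[
M(\psi,p)=\sum_c\{\pi_cu_cu_c^\top x_cA'(x_c)-A(x_c)\nabla^2\pi_c\}.
\]
Increments of $-U$ along a segment are integrals of $M$. Kinks of $A$ do not affect this, because $x_c$ is analytic along the segment and so is either constant or meets the kinks finitely often. On a ball of fixed radius around $\psi_n$,
\begin{equation}\label{eq:hess}
|M(\psi,p)-H_n|\le C\{h(p,g)+|\psi-\psi_n|\}.
\end{equation}
Indeed, in case (a), Lemma~\ref{lem:basic}(i,ii) and Cauchy--Schwarz give $|M(\psi,p)-I_n(\psi)|\le Ch(p,\pi(\psi))$. By part (i), both $I_n(\psi)$ and $\sqrt{\pi(\psi)}\in\ell^2$ are uniformly Lipschitz. In case (b), both $A(x)$ and $xA'(x)$ are Lipschitz in $\sqrt x$, so $|M(\psi,p)-M(\psi,g)|\le Ch(p,g)$. Also $\nabla_\psi M(\psi,g)$ is bounded, since $|A|+|xA'|+|x^2A''|\le C(1+\sqrt x)$.

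As $U(\hat\psi,\hat p)=0$, we obtain
\begin{equation}\label{eq:lin}
\hat\psi-\psi_n=\{H_n^{-1}+o_p(1)\}U(\psi_n,\hat p).
\end{equation}
Since $g_cA'(g_c/\pi_c)^2\le C\pi_c$, \eqref{eq:HT} gives $L_n=O_p(n^{-1/2})$.

Cells with $g_c=0$ are empty almost surely, and $U(\psi_n,g)=0$. Hence $R:=U(\psi_n,\hat p)-L_n$ equals $\sum_{g_c>0}R_c(\hat p_c)$, where
\[
R_c(p)=\pi_cu_c\{A(p/\pi_c)-A(g_c/\pi_c)\}-u_cA'(g_c/\pi_c)(p-g_c).
\]
Given $\cD$, the $Z_k$ are independent and the weights are fixed. Let $R^{(k)}$ be $R$ with the $k$th summand deleted from $\hat p$, without renormalizing. It does not depend on $Z_k$, so the Efron--Stein inequality \citep[Theorem~3.1]{BLM} gives, on $\cE$,
\[
\E(|R-b_n|^2\mid\cD)\le\sum_{k\in S}\E(|R-R^{(k)}|^2\mid\cD).
\]
If $Z_k\in c$ and $p=\hat p_c$, then by \eqref{eq:A1},
\begin{align*}
|R-R^{(k)}|&\le C|u_c|\sqrt{\pi_c}\int_{p-v_k}^p|s^{-1/2}-g_c^{-1/2}|\,ds\\
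&\le C|u_c|\sqrt{\pi_c}\,\{v_k|p^{-1/2}-g_c^{-1/2}|+v_k^2p^{-3/2}\}.
\end{align*}
Here we used $\int_{p-v}^p(s^{-1/2}-p^{-1/2})\,ds=(\sqrt p-\sqrt{p-v})^2/\sqrt p\le v^2p^{-3/2}$. The weights in cell $c$ sum to $p$, and each is at most $\min(p,2c_0/n)$. Therefore
\[
\sum_k|R-R^{(k)}|^2\le\frac Cn\sum_{g_c>0}\pi_c|u_c|^2
\Big[\big(\sqrt{\hat p_c/g_c}-1\big)^2+\min\{1,(n\hat p_c)^{-1}\}\Big].
\]
Distinguishing whether $\hat p_c\ge g_c/4$ shows that the minimum is at most $4e_c+4(\sqrt{\hat p_c/g_c}-1)^2$. Thus \eqref{eq:cell} and Cauchy--Schwarz yield
\[
\E[\one_\cE|R-b_n|^2]\le\frac Cn\sum_c\pi_c|u_c|^2e_c\le\frac{C\sqrt{s_n}}n=o(n^{-1}).
\]
Substitution in \eqref{eq:lin} proves \eqref{eq:master}. The equivalence follows because $H_n$ and $H_n^{-1}$ are bounded, and the normal limit follows from Slutsky's theorem.
\end{proof}

\begin{theorem}[Arbitrary thresholds]\label{thm:worst}
Let Assumption~\ref{as:div} hold.
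\begin{itemize}
\item[(a)] Suppose Assumptions~\ref{as:design} and~\ref{as:target} hold, and $\pi_c\le Cg_c$ whenever $g_c>0$. If $K^2\log n=o(\sqrt n)$, then \eqref{eq:LE} holds.
\item[(b)] Suppose $K^2\log n\ge c_1\sqrt n$ for some $c_1>0$. Under simple random sampling from any $\phi_{\psi_0}$, there are thresholds satisfying Assumptions~\ref{as:target}(a) and~\ref{as:sparse} for which \eqref{eq:LE} fails. Along a subsequence, $\sqrt n(\hat\psi-\psi_0)$ has a normal limit with nonzero mean.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $s_n\le CK^2/n$. By \eqref{eq:A2}, \eqref{eq:cell} and \eqref{eq:trunc},
\begin{equation}\label{eq:crude}
\E|b_n|\le C\sum_c|u_c|\sqrt{\pi_cg_c}\,e_c\le CK^2(\log n)/n .
\end{equation}

(b) Take $X$ constant and standardize the latent margins. Then $b_n=\sum_c\pi_cu_c\,\E A(\hat p_c/\pi_c)$. Since $n\hat p_c$ is an integer, $\E\sqrt{\hat p_c/\pi_c}\le\sqrt{n\pi_c}$. Hence there is $\lambda_0>0$ such that $\E A(\hat p_c/\pi_c)\le A(0)/2<0$ whenever $n\pi_c\le2\lambda_0$. Define $J$ and $z,\Delta>0$ by
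\[
J=\big\lfloor\tfrac12(c_1\sqrt n/\log n)^{1/2}\big\rfloor,\qquad
z^2=\tfrac1{10}(1+\rho)\log n,\qquad n\Delta^2\phi_{\psi_0}(z,z)=\lambda_0 .
\]
On both axes use the thresholds $-1,0,z,z+\Delta,\dots,z+J\Delta$, and place the remaining ones beyond $n$. Then $s_n=O(J^2/n)$.

Since $\Delta\asymp n^{-9/20}$, we have $J\Delta=O(n^{-1/5})$. Uniformly over the $J^2$ small squares, $n\pi_c\to\lambda_0$, and the $\sigma_1$-component of $u_c$ is $z^2/(1+\rho)+O(1)\sim(\log n)/10$. These cells contribute to $b_n$ a vector whose norm has exact order $J^2(\log n)/n\asymp n^{-1/2}$. The other cells consist of $O(J)$ cells and a set of probability $O(e^{-n^2/2})$. As in \eqref{eq:crude}, they contribute $O(J(\log n)/n)$. Thus $\sqrt n|b_n|\asymp1$. Choose a subsequence on which $\sqrt nb_n$ and $I_n$ converge, and apply \eqref{eq:master} and Lyapunov's theorem.
\end{proof}

\begin{remark}[Fixed tables]
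The condition $\pi_c\le Cg_c$ in part (a) is automatic at the model, and also for a fixed table with fixed $g$. In the latter case $L_n$ is a fixed linear map of $\hat p-g$. The central limit theorem for $\hat p$ assumed by \citet{WKV} then gives their sandwich limit, now with zero cell probabilities allowed.
\end{remark}

Regular tables can be much larger than the worst case. Call the categories \emph{equiprobable} if the thresholds are the $j/K$-quantiles of the latent margins. Call the design \emph{noninformative with weight law $\nu$} if $X$ is independent of $Z$ and $n^{-1}\sum_{k\in S}\delta_{nv_k}$ converges weakly, in probability, to a probability measure $\nu$. Put $d_j=\int\omega^j\,d\nu(\omega)$. Then $d_1=1$, and $d_2$ is the limiting design effect of the weights.

Let $x_y$ be $y$ times the sum of a Poisson$(1/y)$ number of independent draws from $\nu$. It describes $\hat p_c/\pi_c$ in a cell with expected count $1/y$. Define
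\[
\alpha(y)=\E A(x_y),\qquad
\kappa=\lim_{y\downarrow0}\frac{\alpha(y)}{y^m}\quad(m<\infty),\qquad
\cM(s)=\int_0^\infty\frac{\alpha(y)}{y^{s+1}}\,dy\quad(0<s<m).
\]
These exist by Lemma~\ref{lem:cell} below. Write $r=|\rho|$, $q=1/r$, $t=K^2/n$ and $\ell=\log(1/t)$, and define $a_n$, $K_n^*$ and $\beta$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
 & $a_n$ & $K_n^*$ & $\beta$\\
\midrule
$mr<1$ & $t^m$ & $n^{1/2-1/(4m)}$ & $\kappa mr(1-r^2)^{m/2}(1-m^2r^2)^{-3/2}$\\
$mr=1$ & $t^m\ell^{3/2}$ & $n^{1/2}(n\log^3n)^{-1/(4m)}$ & $\frac23(2\pi)^{-1/2}\kappa m^{3/2}(1-r^2)^{m/2}$\\
$mr>1$ & $t^q\ell^{1/2}$ & $n^{1/2}(n\log n)^{-r/4}$ & $(2\pi)^{-1/2}q^{3/2}(1-r^2)^{q/2}\cM(q)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $\sqrt n\,a_n\to0$ is equivalent to $K=o(K_n^*)$ when $t\to0$.

\begin{theorem}[Exact bias and critical table size]\label{thm:phase}
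Let Assumptions~\ref{as:design}, \ref{as:div} and~\ref{as:target}(a) hold, with $\rho\ne0$ and equiprobable categories. Suppose $K\to\infty$, $K^2=o(n)$ and
\begin{equation}\label{eq:chi}
\sum_c\E\{\Pr(Z\in c\mid X)^2\}/\pi_c=O(1).
\end{equation}
\begin{itemize}
\item[(a)] We have $b_n=O_p(a_n)+o_p(n^{-1/2})$. Hence \eqref{eq:LE} holds if $K=o(K_n^*)$.
\item[(b)] If the design is noninformative with weight law $\nu$, then
\[
\hat\rho-\rho=(I_n^{-1}L_n)_5-\operatorname{sgn}(\rho)(1-\rho^2)\beta a_n+o_p(n^{-1/2}+a_n).
\]
If also $\beta\ne0$, then
\[
\sqrt n(\hat\rho-\rho)\Rightarrow N\big(0,d_2(1-\rho^2)^2\big)
\quad\text{if and only if}\quad K=o(K_n^*).
\]
The zeros of $\cM$ in $(0,m)$ are isolated, and there are none if $A$ is concave.
\item[(c)] Let $m=1$, with a possibly informative design and standardized latent margins. Put $\bar d_c=n\pi_c^{-1}\sum_{k\in S}v_k^2\Pr(Z_k\in c\mid X_k)$. Suppose $\sum_c\int_c|\bar d_c-d(z)|\phi_{\psi_0}(z)\,dz=o_p(1)$ for a bounded function $d$. Then, with $\mu$ the law of two independent standard normal variables,
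\[
\hat\rho-\rho=(I_n^{-1}L_n)_5+\frac{A''(1)}2\,t\int\Big\{z_1z_2-\frac\rho2(z_1^2+z_2^2)\Big\}d(z)\,\mu(dz)+o_p(n^{-1/2}+t).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:phase}. The expected count in a cell is the average Gaussian copula density on that cell, divided by $t$. The reciprocal of this density has a finite $m$th moment under the model exactly when $m|\rho|<1$. Beyond that point, the sparse discordant corners determine the bias.

Condition \eqref{eq:chi} holds if $X$ is independent of $Z$ or takes boundedly many values. It also holds if $(Z,X)$ has a fixed nondegenerate Gaussian law, since the sum is at most one plus the mean square contingency of $Z$ and $X$.

\begin{remark}[The three divergences]
Consider the setting of part (b).
\begin{itemize}
\item For HD, $\kappa=-d_2/4$. The bias term is $\rho K^2/(4n_{\rm eff})$, where $n_{\rm eff}=n/d_2$. The critical size is $n^{1/4}$ for every $\rho\ne0$ and every $\nu$.
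\item For NED, $\kappa=(3d_2^2-2d_3)/12$, which is $1/12$ for equal weights. If $\kappa\ne0$, the critical size is $n^{3/8}$ for $r<1/2$ and $(n/\log n)^{3/8}$ for $r=1/2$. For $r>1/2$ it is $n^{1/2}(n\log n)^{-r/4}$, except possibly at isolated values of $r$.
\item For the E-loss, $A$ is concave. The critical size is $n^{1/2}(n\log n)^{-r/4}$ for every $\rho\ne0$, every $\nu$ and every tuning constant.
\end{itemize}
Outside a countable set of correlations, no divergence with $m=\infty$ or $\kappa\ne0$ tolerates larger tables than the E-loss.
\end{remark}

The merged estimator of Section~\ref{sec:merge} is subject to none of these limits.

\begin{theorem}[No restriction on the table size]\label{thm:merge}
Let Assumptions~\ref{as:design}, \ref{as:div} and~\ref{as:target}(a) hold, with $K$ arbitrary. Then
\[
\tilde\psi-\psi_0=I_n^{-1}L_n+o_p(n^{-1/2}),
\]
where $I_n$ and $L_n$ belong to the \emph{original} table. Moreover, there is $\varepsilon_0>0$ such that, if the law of $Z$ is instead $(1-\varepsilon_n)\phi_{\psi_0}+\varepsilon_nQ_n$ with $\varepsilon_n\le\varepsilon_0$ and arbitrary $Q_n$, then
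\[
\tilde\psi-\psi_0=O_p\{n^{-1/2}+\varepsilon_n\log(1/\varepsilon_n)\}.
\]
\end{theorem}

\begin{proof}
The merged table has at most $2J_n+1$ categories per axis. Every threshold in $[-c_0,c_0]$ is within $o(1)$ of a retained one, so Assumption~\ref{as:target}(a) persists with a larger constant. Theorem~\ref{thm:worst}(a) therefore gives \eqref{eq:LE} for the merged table. Let $\bar u(z)$ and $\bar u'(z)$ be the scores of the original and the merged cell containing $z$. By \eqref{eq:HT}, the first claim follows once we show that $\E|\bar u(Z)-\bar u'(Z)|^2\to0$.

Let $\Pi$ and $\Pi'$ denote conditional expectation given the original and the merged cell, under the product Gaussian measure $\mu$. Each merged category is either an original category or is contained in one grid interval. Let $f=f_1\otimes f_2$ with $f_i$ continuous and compactly supported. Both operators act on each factor separately, and the largest oscillation of $f_i$ on a grid interval tends to zero. Hence $\|\Pi f-\Pi'f\|_\infty\to0$. By density, $\|\Pi f-\Pi'f\|_{L^1(\mu)}\to0$ for every $f\in L^1(\mu)$.

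Let $u$ be the latent score and $\gamma$ the density of $Z$ relative to $\mu$. Then $\bar u=\Pi(u\gamma)/\Pi\gamma$, and likewise for $\bar u'$, so
\[
(\bar u-\bar u')\,\Pi\gamma=(\Pi-\Pi')(u\gamma)-\bar u'\,(\Pi-\Pi')\gamma .
\]
Integration gives $\E[|\bar u-\bar u'|\one\{|\bar u'|\le L\}]\to0$ for each $L$. Both scores have bounded fourth moments, so the required mean square convergence follows.

For the second claim, work on the merged table with $\pi=\pi(\psi_0)$ and $u_c=u_c(\psi_0)$. By \eqref{eq:cell}, $h^2:=h^2(\hat p,\pi)\le4\varepsilon_n+O_p(J_n^2/n)$. Any $\psi$ that fits at least as well as $\psi_0$ has $h(\pi(\psi),\pi)\le Ch$. Apply Lemma~\ref{lem:basic}(iv) and the deterministic bound \eqref{eq:hess}, both with $\pi$ in the role of $g$. For small $\varepsilon_0$, with probability tending to one, $\tilde\psi$ exists and $|\tilde\psi-\psi_0|\le C|U(\psi_0,\hat p)|$. Using \eqref{eq:A2} where $|u_c|\le L$, and $|A(x)|\le C|\sqrt x-1|$ elsewhere, we get
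\[
U(\psi_0,\hat p)=\sum_{|u_c|\le L}u_c(\hat p_c-\pi_c)+O(Lh^2+e^{-L/C}).
\]
Take $L$ to be a large multiple of $-\log\max(\varepsilon_n,1/n)$. Since $\varepsilon_nL^2$ is bounded, \eqref{eq:HT} shows that the sum is $O_p(n^{-1/2})+O(\varepsilon_nL)$. Finally, $LJ_n^2/n=o(n^{-1/2})$.
\end{proof}

\section{Conclusion}

The normal limit for minimum divergence estimators of the polychoric correlation extends to growing tables with arbitrarily rare cells. When sparse cells carry vanishing mass, the only obstruction is the bias $b_n$. Divergences that are first-order equivalent on a fixed table then behave differently. With equiprobable categories, HD fails first, NED tolerates more categories, and the E-loss tolerates the most. For the last two, strong correlation reduces the admissible size. Merging removes the obstruction at no first-order cost.

Some cases remain open. When $\beta=0$, we have shown only that $K=o(K_n^*)$ is sufficient. For informative designs, the exact constant is obtained only for $m=1$, and the central limit theorem for $L_n$ remains an input from the design. Estimated thresholds are not covered.

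\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:basic}: Bounds uniform in the table}\label{app:lemma}

(i) The ratio $\nabla^j\pi_c/\pi_c$ is the conditional mean of the polynomial $\nabla^j\phi_\psi/\phi_\psi$ on $c$. The latent score is quadratic, so it has an exponential moment. Jensen's inequality transfers these moment bounds to the cells. For \eqref{eq:trunc}, split the sum at $|u_c|=C\log n$ and apply Cauchy--Schwarz to the upper part.

(ii) Since $G''=A'/x\le c_0x^{-3/2}$, we have $|G'(x)|\le C|1-x^{-1/2}|$, and hence $|\frac d{ds}G(s^2)|\le C|s-1|$. This gives the upper bound on $D$, and also
\[
|D(p,\pi)-D(p',\pi)|\le C\sum_c|\sqrt{p_c}-\sqrt{p'_c}|(\sqrt{p_c}+\sqrt{p'_c}+\sqrt{\pi_c})\le Ch(p,p').
\]
Convexity and $G''(1)=1$ give $CG(x)\ge\min\{(x-1)^2,|x-1|\}\ge(\sqrt x-1)^2$. The Lipschitz property of $A$ follows by integrating the bound on $A'$. The bound on $xA'(x)-1$, and \eqref{eq:A1} for $x_0=1$, follow from smoothness near $1$ and from $0\le A'\le c_0x^{-1/2}$ elsewhere. In case (b), integrate the bound on $A''$. Integrating \eqref{eq:A1} gives \eqref{eq:A2}.

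(iii) It suffices to treat scalar $f\ge0$. The variable $F=N^{-1}\sum_{k\in S}w_kf(Z_k,X_k)$ has mean $\E f$. Conditioning on $\cD$ gives
\[
\Var F\le N^{-2}\E\sum_{k\in S}w_k^2f(Z_k,X_k)^2+\Var\Big\{N^{-1}\sum_{k\in S}w_k\E(f\mid X_k)\Big\}\le2c_0\E f^2/n .
\]
In particular $W\to1$ in probability. Now \eqref{eq:HT} follows from $F/W-\E f=\{F-\E f-(W-1)\E f\}/W$. For \eqref{eq:cell}, use $(\sqrt p-\sqrt g)^2\le\min\{p+g,(p-g)^2/g\}$ and $\E[\one_\cE\hat p_c]\le2g_c$.

(iv) Let $F(\psi)\in\mathbb R^5$ consist of the four marginal distribution function values at the distinguished thresholds, and the joint distribution function at one pair of them. Each $F_j$ is a sum of cell probabilities, so $|a^\top\nabla F_j|^2\le a^\top I_na$ for all $a\in\mathbb R^5$. The Jacobian of $F$ is block triangular. Each marginal block has rows proportional to $(1,\zeta)$ for two distinct standardized thresholds $\zeta$. The last diagonal entry is the derivative of a bivariate normal distribution function in $\rho$, which is a bivariate normal density and hence positive. The Jacobian is therefore invertible, uniformly over the compact set of admissible thresholds. This bounds $I_n$ from below.

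Suppose next that $h(\pi(\psi^{(j)}),\pi(\psi_0))\to0$ along a sequence of admissible tables. Then $F(\psi^{(j)})-F(\psi_0)\to0$. The marginal values force the means and scales to converge to those of $\psi_0$. The joint value is continuous in all its arguments and strictly increasing in $\rho\in[-1,1]$, so the correlation converges too. Together with (ii), this proves \eqref{eq:sep}. \qed

\section{Proof of Theorem~\ref{thm:phase}: Exact bias and critical table size}\label{app:phase}

If $m=\infty$, replace $m$ in this appendix by any integer larger than $q$; the corresponding $\kappa$ is zero. Put $\lambda(y)=\min(1,y^m)$ and $\tilde A(x)=A(x)-(x-1)$.

\subsection{A single cell}

\begin{lemma}\label{lem:cell}
Let $x=p^{-1}\sum_kv_kB_k$, where the $B_k$ are independent Bernoulli variables and the weights $0<v_k\le C/n$ are nonrandom and sum to one. Put $y=1/(np)$ and $\eta=\E x-1$.
\begin{itemize}
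\item[(i)] $|\E\tilde A(x)|\le C\{\lambda(y)+\min(\eta^2,|\eta|)\}$.
\item[(ii)] The function $\alpha$ is continuous, $\alpha(\infty)=A(0)$, and $\alpha(y)=\kappa y^m+O(y^{m+1/2})$ as $y\to0$. Suppose $\E B_k=p\to0$ for all $k$, $n^{-1}\sum_k\delta_{nv_k}\Rightarrow\nu$ and $y'/y\to1$. Then $\E A(x)-\alpha(y')=o(\lambda(y'))$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta=x-1$. By smoothness near $1$ and the growth bound on $A$, for all $x\ge0$,
\begin{equation}\label{eq:taylor}
\tilde A(x)=a\delta^{2m-1}+O(\delta^{2m}),\qquad
\tilde A(x)=a\delta^{2m-1}+a'\delta^{2m}+O(|\delta|^{2m+1}),
\end{equation}
where $a=0$ if $m=1$.

(i) If $y>1$ or $|\eta|>1$, use $|\tilde A(x)|\le C(1+x)$. Otherwise, the first cumulant of $\delta$ is $\eta$ and the $j$th is $O(y^{j-1})$ for $j\ge2$. The moment $\E\delta^j$ is a sum of products of cumulants over partitions of $j$ points. We need $j=2m$, and also $j=2m-1$ when $m\ge2$. A partition without singletons contributes $O(y^{\lceil j/2\rceil})=O(y^m)$. One with at least two singletons contributes $O(\eta^2)$. One with exactly one contributes $O(|\eta|y^{(j-1)/2})=O(\eta^2+y^m)$, because $j-1\ge m$.

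(ii) By passing to subsequences we may assume that $y$ converges in $[0,\infty]$.

Suppose $y\to0$. For $j\ge2$, the $j$th cumulant of $x$ is $y^{j-1}\{d_j+o(1)\}$ and that of $x_y$ is $y^{j-1}d_j$. Hence the central moments of orders $2m-1$ and $2m$, divided by $y^m$, have the same limits for the two variables. For $x_y$ these ratios are polynomials in $y$. For both variables $\E\delta^{2m+2}=O(y^{m+1})$, so $\E|\delta|^{2m+1}=O(y^{m+1/2})$. The assertions follow from \eqref{eq:taylor}. In particular, $\kappa=a'd_2$ for $m=1$, and $\kappa=ad_3+3a'd_2^2$ for $m=2$.

Suppose $y\to\infty$. Then $|\E A(x)-A(0)|\le C\E\sqrt x\le C\Pr(x>0)^{1/2}=O(y^{-1/2})$, and the same holds for $x_y$.

Suppose $y\to y_0\in(0,\infty)$. For $s\ge0$,
\[
\E e^{-sx}=\prod_k\{1-p(1-e^{-synv_k})\}\longrightarrow
\exp\Big\{-y_0^{-1}\int(1-e^{-sy_0\omega})\,d\nu(\omega)\Big\}.
\]
Thus $x\Rightarrow x_{y_0}$, and likewise $x_{y'}\Rightarrow x_{y_0}$. The expectations of $A$ converge because the variables have mean one and $|A(x)|\le C(1+\sqrt x)$.
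\end{proof}

It follows that $|\alpha|\le C\lambda$. Hence $\cM$ is analytic on $0<\operatorname{Re}s<m$, and $s\cM(s)\to A(0)\ne0$ as $s\downarrow0$. Its zeros are therefore isolated. If $A$ is concave, Jensen's inequality gives $\alpha\le0$, and then $\cM<0$.

\subsection{From cells to an integral}

By rescaling and reflection, assume standard margins and $\rho=r>0$. Let $\E_0$ denote expectation over $Z\sim\phi_{\psi_0}$, with the weights held fixed. Let $u$ be the latent score, $I=\E_0uu^\top$, and $\xi$ the density of $\mu$ relative to the law of $Z$. For $z\in c$ put
\[
\bar\xi(z)=\E_0(\xi\mid Z\in c)=\frac1{K^2\pi_c},\qquad\text{so that}\qquad
y_c:=\frac1{n\pi_c}=t\bar\xi(z).
\]
The cell containing any given point shrinks to that point, so $I_n\to I$ by Lemma~\ref{lem:basic}(i).

The variables $V_1=(Z_1+Z_2)/\sqrt{2(1+r)}$ and $V_2=(Z_1-Z_2)/\sqrt{2(1-r)}$ are independent standard normal. With $T=(V_2^2-V_1^2)/2$,
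\begin{equation}\label{eq:T}
\xi=\sqrt{1-r^2}\,e^{rT},\qquad
(I^{-1}u)_5=Z_1Z_2-\frac r2(Z_1^2+Z_2^2)=-(1-r^2)T .
\end{equation}
The middle expression is the influence function of the Gaussian sample correlation. Since $|u|\le C(1+V_1^2+V_2^2)$ and $\xi\le e^{rV_2^2/2}$,
\begin{equation}\label{eq:env}
\E_0\{|u|\lambda(t\xi)\}\le C\int_0^\infty(1+x)x^{-1/2}e^{-x}\min(1,t^me^{mrx})\,dx\le Ca_n .
\end{equation}
The last step follows by splitting the integral at $x=q\ell$.

Let $J=\lceil t^{-1/4}\rceil$, and let $\mathcal O$ be the union of the first and last $J$ rows and columns. Then $\mu(\mathcal O)\le4J/K$. Since $\lambda(y)\le y$ and $\mathcal O$ is a union of cells,
\[
\E_0[\{\lambda(t\xi)+\lambda(t\bar\xi)\}\one_{\mathcal O}]\le2t\mu(\mathcal O)\le Ct^{1/4}n^{-1/2}.
\]
By \eqref{eq:trunc}, inserting the factor $|u|$ gives a bound $O(t^{1/4}n^{-1/2}\log n+n^{-1})$. This is $o(n^{-1/2})$ when $t\le(\log n)^{-5}$. Otherwise it is $o(a_n)$, because $a_n\ge t^q$. Gaussian tails also give $\E_0[|u|\one\{|Z|>\ell\}]=o(t^q)$. For $\mathcal Q=\{|z|\le\ell\}\setminus\mathcal O$, we conclude that
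\begin{equation}\label{eq:off}
\E_0[|u|\{\lambda(t\xi)+\lambda(t\bar\xi)\}\one_{\mathcal Q^c}]=o(n^{-1/2}+a_n).
\end{equation}

The standard normal density is at least a constant times $\min(\Phi,1-\Phi)$. Hence cells outside $\mathcal O$ have sides of length at most $C/J$. The quadratic function $\log\xi$ therefore varies by $O(\ell/J)=o(1)$ on every cell meeting $\mathcal Q$, and
\begin{equation}\label{eq:on}
\sup_{\mathcal Q}|\bar\xi/\xi-1|\to0 .
\end{equation}

\subsection{Proof of part (a)}

Work on $\cE$. Put $P_k(c)=\Pr(Z_k\in c\mid X_k)$ and $\eta_c=\pi_c^{-1}\sum_{k\in S}v_kP_k(c)-1$. By \eqref{eq:HT} and \eqref{eq:chi}, $\sum_c\pi_c\eta_c^2=O_p(1/n)$. So \eqref{eq:trunc} gives
\begin{equation}\label{eq:eta}
\sum_c\pi_c|u_c|\min(\eta_c^2,|\eta_c|)=O_p(n^{-1}\log n).
\end{equation}
Now $b_n=\sum_c\pi_cu_c\,\E\{\tilde A(\hat p_c/\pi_c)\mid\cD\}$ and $u_c=\E_0(u\mid Z\in c)$. Lemma~\ref{lem:cell}(i) yields
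\[
|b_n|\le C\E_0\{|u|\lambda(t\bar\xi)\}+O_p(n^{-1}\log n),
\]
and \eqref{eq:env}--\eqref{eq:on} finish the proof.

\subsection{Proof of part (b)}

Here $\eta_c=0$ and $b_n$ depends only on the weights. It suffices to evaluate it along nonrandom weight sequences with $v_k\le2c_0/n$ and limit law $\nu$. On $\mathcal Q$, apply Lemma~\ref{lem:cell}(ii) with $y=t\bar\xi$ and $y'=t\xi$. Its conclusion is uniform there, by \eqref{eq:on} and because $\pi_c\le1/K$. Off $\mathcal Q$, use Lemma~\ref{lem:cell}(i) and \eqref{eq:off}. With \eqref{eq:env}, this gives
\[
b_n=\E_0\{u\,\alpha(t\xi)\}+o_p(n^{-1/2}+a_n),\qquad \E_0\{u\,\alpha(t\xi)\}=O(a_n).
\]
Put $\tau=t\sqrt{1-r^2}$. By \eqref{eq:master} and \eqref{eq:T}, the stated expansion follows from
\begin{equation}\label{eq:int}
\E_0\{T\alpha(\tau e^{rT})\}=\{\beta+o(1)\}a_n .
\end{equation}

The variable $T$ is a product of two independent standard normal variables. Thus $\E_0e^{sT}=(1-s^2)^{-1/2}$ for $|s|<1$. Its density is $f(x)=K_0(|x|)/\pi$, where $K_0$ is the modified Bessel function. For $x>0$, $f(x)\le(2\pi x)^{-1/2}e^{-x}$, and the ratio of the two sides tends to one as $x\to\infty$.

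If $mr<1$, dominated convergence shows that the left side of \eqref{eq:int}, divided by $\tau^m$, tends to
\[
\kappa\,\E_0(Te^{mrT})=\kappa mr(1-m^2r^2)^{-3/2}.
\]
In the other two cases, the range $T<0$ contributes $O(t^m)=o(a_n)$.

If $mr>1$, substitute $y=\tau e^{rx}$, so that $x=q\log(y/\tau)$. The range $T>0$ contributes
\[
q\tau^q\int_\tau^\infty xf(x)e^x\,\alpha(y)y^{-q-1}\,dy .
\]
For fixed $y$, $\ell^{-1/2}xf(x)e^x\to(q/2\pi)^{1/2}$, and this quantity is at most $C(1+|\log y|)^{1/2}$. Since $|\alpha|\le C\lambda$ and $q<m$, dominated convergence gives \eqref{eq:int}.

If $mr=1$, write $\alpha(y)=\kappa y^m\one\{y\le1\}+O(\min(1,y^{m+1/2}))$. By the calculation in \eqref{eq:env}, the remainder contributes $O(t^m\ell^{1/2})$. The main term is
\[
\kappa\tau^m\int_0^{m\log(1/\tau)}xf(x)e^x\,dx
=\kappa\tau^m\{\tfrac23(2\pi)^{-1/2}+o(1)\}(m\ell)^{3/2}.
\]
This proves \eqref{eq:int} in all cases.

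Given $\cD$, $\sqrt n(I_n^{-1}L_n)_5$ is a sum of independent centered variables. Its variance is $n\sum_kv_k^2\,(I_n^{-1})_{55}\to d_2(1-r^2)^2$, and the fourth moments of its terms sum to $O(1/n)$. It therefore converges in law to $N(0,d_2(1-r^2)^2)$. If $\sqrt na_n\to0$, the same limit holds for $\sqrt n(\hat\rho-\rho)$. Otherwise, when $\beta\ne0$, along a subsequence the limit is shifted or the sequence is not tight.

\subsection{Proof of part (c)}

Work on $\cE$, and call a cell \emph{regular} if $y_c\le1$ and $|\eta_c|\le1$. For such a cell, $\delta=\hat p_c/\pi_c-1$ satisfies
\[
\E(\delta^2\mid\cD)=\eta_c^2+y_c\bar d_c-\zeta_c,\qquad
\E(|\delta|^3\mid\cD)\le C(\eta_c^2+y_c^{3/2}),
\]
where $\zeta_c=\pi_c^{-2}\sum_kv_k^2P_k(c)^2\le\bar d_c\le C$. Use \eqref{eq:taylor} on regular cells and $|\tilde A(x)|\le C(1+x)$ on the others. Then, for every cell,
\[
\big|\E\{\tilde A(\hat p_c/\pi_c)\mid\cD\}-\tfrac12A''(1)y_c\bar d_c\one_{\rm reg}\big|
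\le C\{\min(1,y_c^{3/2})+\min(\eta_c^2,|\eta_c|)+\zeta_c\one_{\rm reg}\}.
\]
Multiply by $\pi_c|u_c|$ and sum. By \eqref{eq:T} and Jensen's inequality, $\bar\xi$ has bounded moments of every positive order below $q$. For $1<s<\min(q,3/2)$, H\"older's inequality bounds the first term by $Ct^s\E_0(|u|\bar\xi^s)=o(t)$. The second is covered by \eqref{eq:eta}. For the third, $v_k^2\le Cw_k/(nN)$ and \eqref{eq:chi} give $\sum_c\pi_c\zeta_c=O_p(1/n)$, and \eqref{eq:trunc} applies. Hence
\[
b_n=\tfrac12A''(1)\,t\,\E_0(u\bar\xi\bar d\,\one_{\rm reg})+o_p(n^{-1/2}+t).
\]
The cells that are not regular have total probability at most $t+\sum_c\pi_c\eta_c^2=o_p(1)$. Also $u\bar\xi\to u\xi$ in $L^1$, by pointwise convergence and the moment bound, while $\bar d\,\one_{\rm reg}$ is bounded. The expectation therefore converges in probability to $\E_0(u\xi d)=\int u(z)d(z)\,\mu(dz)$. Equations \eqref{eq:master} and \eqref{eq:T} complete the proof. \qed

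\end{document}
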